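# What d-AdaptOR Learns: Last-Exit Bias in Adaptive Opportunistic Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we ask which routes are learned by d-AdaptOR, the reinforcement learning scheme for opportunistic routing of Bhorkar, Naghshvar, Javidi, and Rao. Each acknowledgment in this scheme carries a score computed from its sender's latest transmission. We show that this transmission is a biased sample of the channel, and we compute its law in light traffic. The resulting equation gives a necessary condition and a nearly matching sufficient condition for the scheme to settle on a policy.**

**It follows that the optimality theorem for d-AdaptOR is false, for every admissible choice of step sizes. In acyclic networks the scheme learns hop costs in place of transmission costs. With weak reciprocal links it can settle on a random walk. On certain lines it does so almost surely, losing a factor that is linear in the length, or exponential if the links are asymmetric. Averaging the acknowledged score restores convergence under arbitrary traffic.**

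***Index Terms*—Opportunistic routing, Q-learning, last-exit distribution, wireless ad-hoc networks.**

## I. Introduction

An opportunistic router chooses the next relay after seeing which neighbors received the packet. When the reception probabilities are known, the optimal choice follows an index computed by dynamic programming [2]. For unknown probabilities, the authors in [1] introduced d-AdaptOR, a distributed form of Q-learning, and stated that it attains the optimal average reward per packet. Later work turned to regret [3]–[5] and treats that optimality as established; see, for example, [5, Sec. II]. We know of no work that questions it.

The scheme differs from Q-learning in one detail. Q-learning evaluates an action through the transition that *follows* it. A d-AdaptOR node cannot wait for the chosen relay to transmit, so it uses the relay's *estimated best score* (EBS), which summarizes the relay's *previous* transmission. Since the channel is memoryless, the two samples look interchangeable. But a relay stops transmitting when it gets rid of its packet, so the previous transmission of an idle relay is almost never a failed attempt.

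In this paper, we ask what is learned from such samples. The main findings are:

- A node sees its neighbor's channel reweighted by an explicit hitting probability. The possible limit policies are those that are greedy in the reweighted model they themselves generate (Theorem 1).
- If the optimal policy is unique and some relay retransmits under it, the scores converge to the optimal ones with probability zero (Corollary 1). In acyclic networks the only possible limit is explicit (Corollary 2).
- With weak reciprocal links, the scheme almost surely does not settle on any loop-free policy that uses a relay. With positive probability it settles on a random walk (Theorem 2). On a family of lines this probability is one (Theorem 3).
- Queueing reduces the bias, but an example retains it at every load below saturation (Theorem 4). Changing one line of the algorithm removes it (Theorem 5).

The closest earlier theory concerns Q-learning on non-Markov data. If the empirical transition kernel converges, discounted Q-learning converges to the solution for that kernel [6], [7]. Policies that are optimal for the model fitted to their own data are studied in [8], [9]. We borrow these viewpoints. Here the kernel has to be identified, the data depend on the scores being learned, and exploration vanishes. Last exits of Markov chains are also the basis of the Aldous–Broder construction of random spanning trees [10], [11].

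Section II gives the model, and Section III recalls the algorithm. Section IV determines its limits. Section V treats concurrent packets and the repair, Section VI evaluates examples, and Section VII concludes.

We use the following notation. The indicator of an event is $I(\cdot)$, and $\delta_x$ is the unit mass at $x$. For a bounded sequence $x_n$, we write $\overline x$ and $\underline x$ for its upper and lower limits. Inequalities between vectors hold componentwise.

## II. System Model

We use the model of [1], written in terms of costs. Packets travel from $o$ to $d$ in the node set $\Theta=\{o,1,\dots,d\}$. The $d$ nodes of $T=\Theta\setminus\{d\}$ are the *transmitters*, and those other than $o$ are *relays*. A transmission by $i$ costs $c_i>0$. Its *outcome* is the set $S\ni i$ of nodes that receive it.

**Assumption 1.** *Each outcome of node $i$ has law $P(\cdot|i)$, independently of the past and of concurrent transmissions. Control packets are never lost.*

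A *row* is a pair $(i,S)$ with $P(S|i)>0$. If $d\notin S$, the available actions are $A(S)=S\cup\{f\}$. Action $i$ retransmits, another action in $S$ hands the packet to that node, and $f$ drops it. If $d\in S$, the packet terminates, as in [1, Sec. II], and $A(S)=\{f\}$.

Termination costs $\kappa(S)=R\,I(d\notin S)$, where $R>0$ is the delivery reward. The reward of a packet in [1] is thus $R$ minus its cost.

There is a *link* $i\to a$ if $i$ can hand a packet to $a\neq i$. We assume that every transmitter is reachable from $o$ along links. The network is *acyclic* if the links form no directed cycle.

An *entry* is a triple $(i,S,a)$ with $(i,S)$ a row and $a\in A(S)$. Given laws $\mu_i(\cdot|a)$ on the outcomes of $a$, define an operator on tables of entries by

$$
(U_\mu Q)(i,S,a)=c_a+\sum_{S'}\mu_i(S'|a)\min_b Q(a,S',b),\qquad (U_\mu Q)(i,S,f)=\kappa(S).\tag{1}
$$

We write $U_P$ when $\mu_i=P$ for all $i$.

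**Fact 1** ([2]). The operator $U_P$ has a unique fixed point $Q^*$. For $a\ne f$, we have $Q^*(i,S,a)=V_a$, the least expected cost of a packet held by $a$. Choosing a minimizer of $Q^*$ in every row is optimal.

A *policy* $\pi$ assigns an action to every row. It is *proper* if a packet started at any node terminates almost surely (a.s.). Its expected cost from $o$ is then denoted by $V^\pi$. Except in Section V, we work in light traffic.

**Assumption 2.** *A new packet is generated in the slot after the previous one terminates.*

This is one of the arrival processes allowed in [1].

**Problem (L)** Determine the policies to which d-AdaptOR can converge, and the scores it learns.

## III. Distributed Algorithm

### A. Description of d-AdaptOR

Node $i$ stores a table $Q(i,\cdot,\cdot)$ and a message $E^i$, both initially zero. In the notation of [1], $Q=-\Lambda$ and $E^i=-\Lambda^i_{max}$. The step sizes $\alpha_k\in(0,1]$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. On the $r$th visit to row $(i,S)$, node $i$ proceeds as follows.

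1) **Relay.** With probability $1/(r+1)$ it explores, choosing $a$ uniformly from $A(S)$. Otherwise it takes the *greedy* action, which minimizes $Q(i,S,\cdot)$. Ties are broken in a fixed order.

2) **Update.** If this is the $k$th use of the entry $(i,S,a)$, it sets
$$Q(i,S,a)\leftarrow(1-\alpha_k)Q(i,S,a)+\alpha_k(c_a+E^a).$$
For $a=f$, the target $c_a+E^a$ is replaced by $\kappa(S)$.

3) **Message.** It sets
$$E^i\leftarrow\min_b Q(i,S,b).\tag{2}$$

Let $Q_n$ be the table at time $n$, and let $m_n(i,S)=\min_bQ_n(i,S,b)$. The row minima lie in $[0,R]$, so the table is bounded.

Every entry is a.s. updated infinitely often. Indeed, a node that transmits infinitely often visits each of its rows infinitely often, and by Borel–Cantelli it explores each action there infinitely often. Hence every packet terminates, and the claim propagates from $o$ along links. In particular, $Q_n(i,S,f)\to\kappa(S)$.

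### B. The source of the bias

Consider the *diamond* network. The source is always heard by relays 1 and 2, and never by $d$. Relay 1 is heard by $d$ with probability $p$, and otherwise by nobody. Relay 2 is always heard by $d$. Let $c_o=c_1=1$ and $1<c_2<1/p<R$, so that relay 2 is optimal.

Relay 1 learns to retransmit until it succeeds. After a success, (2) sets $E^1=0$, and this is the value that the source reads for its next packet. The source therefore values relay 1 at $1$ in place of $1/p$, and prefers it. Corollary 2 makes this rigorous.

The gap in [1] lies in the verification of condition (G2) in its Appendix A. There, the most recent outcome of node $a$ is given the conditional law $P(\cdot|a)$. That outcome already belongs to the past, and the event that it is the most recent one depends on its value.

## IV. Limits of d-AdaptOR

We say that d-AdaptOR *settles on* $\pi$ if its greedy actions agree with $\pi$ at all large times. Let $\mathcal C_\pi$ denote this event.

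For a proper policy $\pi$, we define a set $W_\pi\subseteq T$ and, for distinct $i,a\in W_\pi$, weights $h_{ia}$.

- If the network is not acyclic, $W_\pi$ is the set of transmitters that a packet from $o$ can reach under $\pi$. Run $\pi$ on successive packets, and let $h_{ia}(b)$ be the probability that, after action $b$ is taken, $i$ transmits before $a$ does.
- If the network is acyclic, $W_\pi=T$ and $h_{ia}(b)=I(b\ne a)$.

The *last-exit model* is given by $P^\pi_a(\cdot|a)=P(\cdot|a)$ and, for $i\ne a$,

$$
P^\pi_i(S|a)=\frac{P(S|a)\,h_{ia}(\pi(a,S))}{\sum_{S'}P(S'|a)\,h_{ia}(\pi(a,S'))}.\tag{3}
$$

Since $h_{ia}(a)=0$, outcomes followed by a retransmission are invisible to every other node. The *last-exit equation*, for $i,a\in W_\pi$, is

$$
Q(i,S,a)=c_a+\sum_{S'}P^\pi_i(S'|a)\,Q\big(a,S',\pi(a,S')\big),\qquad Q(i,S,f)=\kappa(S).\tag{4}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

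*(a) If $\mathbf P(\mathcal C_\pi)>0$, then $\pi$ is proper, (4) has a unique solution $Q^\pi$, and $\pi$ minimizes $Q^\pi$ in each row among the entries appearing in (4). Almost surely on $\mathcal C_\pi$, these entries converge to $Q^\pi$, and the average cost per packet converges to $V^\pi$.*

*(b) Conversely, let $\pi$ be proper with $W_\pi=T$. If (4) has a solution whose unique minimizer in each row is given by $\pi$, then $\mathbf P(\mathcal C_\pi)>0$.*

We first find which outcomes each entry averages over, and then deduce the theorem.

### A. What the entries read

Fix an entry $(i,S,a)$ with $a\ne f$. Let $Z_k$ be the last outcome of $a$ before the $k$th update of the entry, and put
$$\hat\mu_k=(1-\alpha_k)\hat\mu_{k-1}+\alpha_k\delta_{Z_k}.$$
The initial value and finitely many undefined terms are immaterial. We say that the entry *reads* $\mu$ if $\hat\mu_k\to\mu$.

A node's table changes only when it transmits. So the target of the $k$th update is $c_a$ plus the current minimum of row $(a,Z_k)$. On every path, therefore,

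$$
\begin{aligned}
\overline Q(i,S,a)&\le c_a+\limsup_k\sum_{S'}\hat\mu_k(S')\,\overline m(a,S'),\\
\underline Q(i,S,a)&\ge c_a+\liminf_k\sum_{S'}\hat\mu_k(S')\,\underline m(a,S').
\end{aligned}\tag{5}
$$

Note that $\overline m\le\min_b\overline Q$ and $\underline m=\min_b\underline Q$.

**Fact 2** ([12, Lemma 1]). Let $\xi_k$ be bounded martingale differences. Let $\beta_k\in[0,1]$ be predictable, with $\sum\beta_k=\infty$ a.s. and $\sum\beta_k^2$ bounded by a constant. Then the recursion $z_k=(1-\beta_k)z_{k-1}+\beta_k\xi_k$ converges to zero a.s.

In particular, if the conditional laws of the $Z_k$ approach a closed convex set, then so does $\hat\mu_k$.

**Lemma 1.** *If $Q\le U_\mu Q$ and $Q'\ge U_\mu Q'$, then $Q\le Q'$. The same holds for subsolutions and supersolutions of (4).*

*Proof:* Fix in each row an action minimizing $Q'$, or the action of $\pi$ in the case of (4). Then $Q\le g+\Pi Q$ and $Q'\ge g+\Pi Q'$. Here the matrix $\Pi$ has zero rows at termination entries. Its other rows are stochastic, and $g>0$ on them.

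A closed class of $\Pi$ would carry an invariant law $\nu$ with $\nu Q'\ge\nu g+\nu Q'$, which is impossible. Hence $\Pi^n\to0$, and $Q-Q'\le\Pi^n(Q-Q')\to0$. ∎

Now let $\pi$ prescribe actions on some or all rows. The *forced process* is d-AdaptOR with the greedy action replaced by $\pi$ on those rows. Exploration, updates, and messages are unchanged. Its law is $\mathbf P^\pi$, and $\mathcal C_\pi$ refers to the prescribed rows.

**Lemma 2.** *The restrictions of $\mathbf P$ and $\mathbf P^\pi$ to $\mathcal C_\pi$ have the same null sets.*

*Proof:* The tables are functions of the sequence of arrivals, outcomes, and actions. Every action has positive probability at every step under both laws. So the two laws of the first $n$ slots are equivalent, with a density $D_n>0$.

Let $\mathcal C^n$ be the event that the greedy actions agree with $\pi$ after time $n$. On this event all later transition probabilities coincide. Thus $\mathbf P(B\cap\mathcal C^n)=\mathbf E^\pi[D_nI(B\cap\mathcal C^n)]$ for every event $B$. Finally, $\mathcal C_\pi=\bigcup_n\mathcal C^n$. ∎

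The next lemma shows that a node has an unbiased view of its own channel.

**Lemma 3.** *Under $\mathbf P$ or $\mathbf P^\pi$, every retransmission entry $(i,S,i)$ a.s. reads $P(\cdot|i)$.*

*Proof:* Let $Y_r$ be the outcome of $i$ just before its $r$th outcome equal to $S$. Condition on the history through the $r$th visit to the row, and on the exploration coin for visit $r+1$.

The row does not change between visits, so the action and step size at visit $r+1$ are then determined. Moreover, $Y_{r+1}=S$ with probability $P(S|i)$. For $S'\ne S$, we have $Y_{r+1}=S'$ with probability
$$\sum_{t\ge0}(1-P(S|i))^tP(S'|i)P(S|i)=P(S'|i).$$
Apply Fact 2, with step size zero at visits that take another action. ∎

Lemmas 2 and 3 do not use Assumption 2.

Let $\overline y_i$ be the largest upper limit, and $\underline y_i$ the smallest lower limit, of the retransmission entries of $i$. Every row of $i$ has $\overline m\le\overline y_i$, and the row $(i,\{i\})$ has $\underline m\ge\min\{R,\underline y_i\}$. Lemma 3 and (5) thus give two bounds:

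$$
\overline y_i\le x+c_i/s\quad\text{if }\overline m(i,\cdot)\le x\text{ on outcomes of total probability }s>0,\tag{6}
$$

$$
\underline y_i\ge\min\Big\{R,\ z+\frac{c_i}{1-P(\{i\}|i)}\Big\}\quad\text{if }\underline m(i,S)\ge z\text{ for all }S\ne\{i\}.\tag{7}
$$

**Lemma 4.** *Let $\pi$ be a proper policy. Under $\mathbf P^\pi$, a.s., every entry $(i,S,a)$ with distinct $i,a\in W_\pi$ reads $P^\pi_i(\cdot|a)$, and the average cost per packet converges to $V^\pi$.*

*Proof:* See Appendix A. ∎

### B. Proof of Theorem 1

(a) Suppose that $\pi$ is not proper. Then there is a nonempty set of nodes in which $\pi$ keeps a packet forever. Let $z$ be the least value of $\underline m$ over their rows. On $\mathcal C_\pi$, each row minimum is eventually the entry chosen by $\pi$. So (5) gives $z\ge z+\min_ic_i$, a contradiction.

By Lemmas 2–4, a.s. on $\mathcal C_\pi$ the entries of (4) read the last-exit model, and the average cost tends to $V^\pi$. By (5), $\overline Q$ is then a subsolution of (4) and $\underline Q$ is a supersolution. Lemma 1 gives $\overline Q=\underline Q$, as well as uniqueness. Since $\pi$ is eventually greedy, it minimizes the limit.

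(b) The given solution is a fixed point of $U_\mu$ with $\mu=P^\pi$. Under $\mathbf P^\pi$, Lemmas 3 and 4 and (5) give $\overline Q\le U_\mu\overline Q$ and $\underline Q\ge U_\mu\underline Q$. By Lemma 1, $Q_n$ converges to that solution. Its minimizers are unique, so $\mathbf P^\pi(\mathcal C_\pi)=1$. Lemma 2 completes the proof. ∎

**Corollary 1.** *Suppose that each row of $Q^*$ has a unique minimizer. Suppose also that, under the resulting policy $\pi^*$, a packet from $o$ is retransmitted by some relay with positive probability. Then $\mathbf P(Q_n\to Q^*)=0$.*

*Proof:* Otherwise $\mathbf P(\mathcal C_{\pi^*})>0$, and by Theorem 1, $Q^*$ solves (4). Let $a$ be such a relay, and let $i\in W_{\pi^*}$ hand packets to it.

Handoffs under $\pi^*$ strictly decrease $V$. A packet released by $a$ therefore visits neither $a$ nor $i$ again. So $h_{ia}$ takes one value on all of $a$'s releasing actions, and (3) is $P(\cdot|a)$ conditioned on release.

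Let $q<1$ be the release probability, and let $u$ be the conditional mean of the row minimum of $Q^*$ given release. Equation (4) says $V_a=c_a+u$, whereas (1) says $V_a=c_a/q+u$. ∎

### C. Acyclic networks

In an acyclic network, define numbers $x_a$ and $y_a$ recursively, starting from the nodes with no outgoing link. Let $S\sim P(\cdot|a)$. Put $u_a=0$ if $d\in S$, and otherwise let $u_a$ be the minimum of $R$ and the $x_j$ with $j\in S\setminus\{a\}$.

Let $y_a$ be the unique solution of $\mathbf E(y_a-u_a)^+=c_a$, which is a reservation value in the sense of [13]. With $q_a=\mathbf P(u_a<y_a)$, this gives the first formula below, and the second defines $x_a$:

$$
y_a=\frac{c_a}{q_a}+\mathbf E[u_a\mid u_a<y_a],\qquad x_a=c_a+\mathbf E[u_a\mid u_a<y_a].\tag{8}
$$

Let $Q^\dagger(a,S,\cdot)$ equal $y_a$ at retransmission, $x_j$ at a handoff to $j$, and $\kappa(S)$ at $f$. The optimal table obeys the same recursion with $x_a=y_a$. Thus $Q^\dagger$ charges each downstream node for one transmission, however many it needs.

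**Corollary 2.** *Let the network be acyclic, and let each row of $Q^\dagger$ have a unique minimizer, defining a policy $\pi^\dagger$. Then $\mathbf P(\mathcal C_\pi)>0$ if and only if $\pi=\pi^\dagger$. If each relay has exactly one incoming link, then $Q_n\to Q^\dagger$ a.s.*

*Proof:* See Appendix B. ∎

On the diamond, the average cost therefore tends a.s. to $1+1/p$, while always using relay 2 costs $1+c_2$. Rewards are bounded above by $R$. By Fatou's lemma, the expected average reward of d-AdaptOR has upper limit at most $R-1-1/p$. This contradicts Theorem 1 of [1], and the ratio of the two costs can be arbitrarily large.

### D. Reciprocal networks

A node counts its own retransmissions but not those of its neighbors. When links are weak, every neighbor therefore looks better than the node itself, including the one that sent it the packet.

Fix a connected undirected graph on $\Theta$ in which every edge lies on a simple path from $o$ to $d$. Give its edges weights $w_{ij}=w_{ji}>0$. Let all costs be $1$, and let each neighbor $j$ hear $i$ independently with probability $\varepsilon w_{ij}$. Let $H$ solve
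$$H_d=0,\qquad\sum_jw_{ij}(H_i-H_j)=1\quad(i\in T).$$
Thus $H_o$ is the mean time that the random walk with jump rates $w_{ij}$ needs to go from $o$ to $d$.

**Theorem 2.** *There are $K,\varepsilon_0>0$, depending only on the weighted graph, such that the following hold for $\varepsilon<\varepsilon_0$ and $R\ge K/\varepsilon$.*

*(a) Suppose that packets from $o$ use a relay with positive probability under $\pi$, and never return to a node they have left. Then $\mathbf P(\mathcal C_\pi)=0$.*

*(b) With positive probability, from some time on, the greedy action of every node is to pass the packet on whenever exactly one neighbor hears it, and to retransmit when none does. Almost surely on this event, all limit points of the average cost lie within $K$ of $H_o/\varepsilon$.*

*(c) $H_o/\varepsilon\le d\,V_o$.*

*Proof:* See Appendix C. ∎

On a path with equal weights, $H_o/\varepsilon=\frac{d+1}2V_o$. So (c) is tight up to a factor of two.

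For lines with exclusive receptions, we obtain an almost sure result with explicit constants. Label the nodes by their distance to the destination, so that the source is $L\ge2$. All costs are $1$. Node $k$ is heard by $k-1$ alone with probability $p$, and, if $k<L$, by $k+1$ alone with probability $\gamma p>0$. Otherwise nobody hears it. Put $s_k=1+\gamma+\dots+\gamma^k$.

**Theorem 3.** *If $2(1+\gamma)p\,s_{L-1}<1$ and $R\ge L/p$, then d-AdaptOR a.s. settles on passing the packet to whichever neighbor hears it. Its average cost per packet converges a.s. to*
$$\frac1p\sum_{k=0}^{L-1}s_k,$$
*whereas the optimal cost is $L/p$.*

*Proof:* See Appendix D. ∎

The ratio is $(L+1)/2$ for $\gamma=1$, and $(2^{L+1}-L-2)/L$ for $\gamma=2$.

## V. Protocol Design and Implementation Issues

### A. Concurrent packets

A relay with a queue is sometimes read in the middle of its retransmissions. We quantify this on the diamond.

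A packet arrives at the start of each slot independently with probability $\lambda\in(0,p)$. Each backlogged node transmits once per slot, and acknowledgments carry the messages held at the end of the previous slot. Let $\rho=\lambda/p$ be the load on relay 1 when it carries all the traffic, and put
$$x_\rho=(1-\rho)+\rho/p.$$

**Theorem 4.** *Suppose that $1/\alpha_{k+1}\ge1/\alpha_k+1$ for large $k$, as holds for $\alpha_k=1/k$ and for the choice $\alpha_k=1/(k\log k)$ of [1]. If $x_\rho<c_2<1/p<R$, then with positive probability d-AdaptOR settles on the suboptimal relay 1, and its score for that relay converges to $x_\rho$.*

*Proof:* See Appendix E. ∎

The learned score moves linearly from the hop count at zero load to the expected transmission count at saturation. For every $\rho<1$, some costs $c_2$ satisfy the hypothesis.

### B. A corrected message

On the $k$th transmission of node $i$, replace (2) by

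$$E^i\leftarrow(1-\alpha_k)E^i+\alpha_k\min_bQ(i,S,b).\tag{9}$$

This needs one more counter per node and no change to the frames. It is the standard averaging of a post-decision value [14].

**Theorem 5.** *Let Assumption 1 hold, and use (9). Suppose that infinitely many packets are generated and that every backlogged node eventually transmits. Arrivals and scheduling may otherwise depend arbitrarily on the past. Then $Q_n\to Q^*$ a.s. Under Assumption 2, the average cost per packet converges a.s. to $V_o$.*

*Proof:* As before, the table is bounded and every entry is updated infinitely often. Recursion (9) uses every outcome of $i$, and these outcomes are i.i.d. Fact 2 gives
$$\overline{E}^i\le\sum_SP(S|i)\,\overline m(i,S).$$
Also $\overline Q(i,S,a)\le c_a+\overline E^a$, whatever the times at which the message is read. Hence $\overline Q\le U_P\overline Q$. Similarly $\underline Q\ge U_P\underline Q$, and Lemma 1 gives $Q_n\to Q^*$.

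Now let Assumption 2 hold. To a slot that uses entry $(i,S,a)$, assign the bounded quantity $c_i+Q^*(i,S,a)-V_i$. Its conditional mean tends to zero, because greedy actions are eventually optimal and exploration vanishes. By the martingale strong law, its sum over $N$ slots is $o(N)$.

This sum telescopes to the total cost minus $V_o$ times the number of packets, up to $O(1)$. The total cost is at least $N\min_ic_i$, and the claim follows. ∎

## VI. Numerical Study

Table I lists almost sure limits given by Corollary 2 and Theorem 3. These are exact values, not simulation results. In each case $R$ satisfies the stated hypothesis.

**TABLE I. Average cost per packet**

| Network | Optimal, and with (9) | d-AdaptOR |
|---|---|---|
| Diamond, $p=0.25$, $c_2=2$ | 3 | 5 |
| Line, $L=2$, $p=0.1$, $\gamma=1$ | 20 | 30 |
| Line, $L=10$, $p=0.02$, $\gamma=1$ | 500 | 2750 |
| Line, $L=5$, $p=0.005$, $\gamma=2$ | 1000 | 11400 |

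With $R=1000$ in the third example, d-AdaptOR earns $-1750$ per packet. Dropping every packet after one transmission would earn $-1$.

The scheme need not settle at all. Let $o$ and relay 1 always hear each other, and let $d$ hear only relay 1, with probability $p<1/2$. Take unit costs and $R>1+1/p$. By (6), $\overline y_1\le1/p$, so eventually neither node drops greedily. Two proper policies remain.

- If the relay retransmits after a failure, (4) values retransmission at $1/p$ and returning the packet at $2$.
- If the relay returns the packet, (4) values returning it at $2/p$ and retransmission at $2/p-1$.

Each policy makes the other look better. By Theorem 1(a), the greedy policy a.s. changes infinitely often.

## VII. Conclusions

In light traffic, d-AdaptOR evaluates its neighbors under the last-exit model (3), which hides their retransmissions. This turns transmission costs into hop costs and can turn routing into a random walk. Averaging the message removes the bias.

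Some questions remain open. Theorem 1(b) does not cover ties, or policies that leave a node of a cyclic network unused. We have not shown that the positive probabilities in Theorems 2(b) and 4, or in Corollary 2 for general acyclic networks, equal one. All our results are asymptotic, and we give no rates of convergence.

## Appendix

We represent the randomness by independent stacks. Each node has a stack of i.i.d. outcomes. Each row has a stack of coins, whose $r$th coin says whether the $r$th visit explores and with which action. Let $\epsilon_n$ be the largest exploration probability of any row at time $n$. It decreases to zero a.s.

We use the following observation twice. Suppose that the greedy actions on certain rows a.s. agree eventually with a given rule. By Lévy's zero–one law, the conditional probability of any future disagreement then tends to zero a.s.

### A. Proof of Lemma 4

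*Acyclic networks.* In the forced process, the successive outcomes and actions of a node depend only on its own stacks. A packet that reaches $a$ never returns to an ancestor of $a$. So the entry that makes the $j$th handoff to $a$ is determined by the stacks of nodes other than $a$. Condition on those stacks.

The $j$th handoff reads the outcome on which $a$ released its packet number $j-1$. Our entry therefore reads a fixed subsequence of the release outcomes of $a$.

Condition also on the history of $a$ before it receives a packet. Unless $a$ explores, it releases that packet on its first outcome $S'$ with $\pi(a,S')\ne a$. This outcome has law (3), and the probability of exploring first tends to zero. Fact 2 applies.

*Other networks.* Call the sequence of rows visited under $\pi$, without exploration and with a restart at $o$ after each termination, the *ideal chain*. It is irreducible on the rows of $W_\pi$. Let $\nu_a$ be the stationary frequency of transmissions by $a$. Let $G$ be the expected number of transmissions by $i$ before the next one by $a$, starting from $i$.

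Cut the path at the transmissions of $a$. The frequency of visits to $(i,S)$ at which the last outcome of $a$ is $S'$ is then
$$\nu_a\,P(S'|a)\,h_{ia}(\pi(a,S'))\,G\,P(S|i).$$
So at a stationary visit to $(i,S)$, the last outcome of $a$ has law $\mu=P_i^\pi(\cdot|a)$.

The excursions between visits to $(i,S)$ are i.i.d. with finite mean length. Each avoids $a$ with some probability $\eta<1$. After $t$ excursions, the last outcome of $a$ thus has a law within $\eta^t$ of $\mu$ in total variation, whatever the earlier history.

The forced process follows the ideal chain until it explores. Start it at time $n$ from a visit that takes the action of $\pi$. The corresponding error is then at most
$$\eta^t+Ct\epsilon_n,\tag{10}$$
where $C$ is a constant.

If $\pi(i,S)=a$, then $\eta=0$. After an update of the entry, the next visit is the next update, except with probability at most $\epsilon_n$. By (10) with $t=1$, the conditional law of the next read tends to $\mu$.

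If $\pi(i,S)\ne a$, the entry is updated only by exploration. Condition on the whole coin stack of its row. Since $\sum_r t/r^2<\infty$ for each $t$, the gaps between exploratory coins a.s. tend to infinity.

Fix $t$. For large $k$, the $t$ visits before update $k+1$ do not explore and come after update $k$. Apply (10) from the first of them, and let $k\to\infty$ and then $t\to\infty$. Again the conditional law of the next read tends to $\mu$. Fact 2 applies in both cases.

*Average cost.* Each step follows the proper policy $\pi$ with probability at least $1/2$. So packet costs have uniformly geometric conditional tails. Their conditional means tend to $V^\pi$, and the martingale strong law applies. ∎

### B. Proof of Corollary 2

Let $\mathbf P(\mathcal C_\pi)>0$. We show that $Q^\pi=Q^\dagger$, in the order used to define (8).

Suppose that the handoff entries of $a$ equal the $x_j$. By (4), its retransmission entries have a common value $y$. Since $\pi$ minimizes $Q^\pi$,
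$$y=c_a+\mathbf E\min\{y,u_a\}.$$
Hence $y=y_a$, and $\pi=\pi^\dagger$ at $a$. By (3), every handoff entry pointing to $a$ then equals $x_a$, which completes the induction.

Conversely, $\pi^\dagger$ is proper because each $q_a>0$, and $Q^\dagger$ solves (4) for it. Theorem 1(b) applies.

Now let each relay have one incoming link, so that the links form a tree. We induct from the leaves, under $\mathbf P$. Suppose that the handoff entries of $a$ converge a.s. to the $x_j$. Lemma 3 and (5) give
$$\overline y_a\le c_a+\mathbf E\min\{\overline y_a,u_a\},\qquad \underline y_a\ge c_a+\mathbf E\min\{\underline y_a,u_a\}.$$
Both limits therefore equal $y_a$, and the greedy actions of $a$ are eventually those of $\pi^\dagger$.

If $a$ is a relay, let $e_k$ be the outcome on which it releases its $k$th packet. Let $\mathcal G_k$ be generated by all stacks outside the subtree of $a$, together with the history inside it through that packet.

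Handoff $k+1$ to $a$ reads $e_k$. The entry making this handoff, and its step size, depend on the subtree only through the first $k$ reads. They are therefore $\mathcal G_{k-1}$-measurable.

By the observation above, the law of $e_k$ given $\mathcal G_{k-1}$ tends to (3). By Fact 2 and (5), all handoff entries pointing to $a$ converge to $x_a$. ∎

### C. Proof of Theorem 2

Constants below depend only on the weighted graph. Call an outcome *empty*, *single*, or *multiple* according as zero, one, or more neighbors hear it. The single outcome $\{i,a\}$ has probability $\varepsilon w_{ia}(1+O(\varepsilon))$. Multiple outcomes have total probability $O(\varepsilon^2)$.

*Preliminary bounds.* These hold for d-AdaptOR and for every forced process. An entry pointing to $a$ has upper limit at most $1+\overline y_a$. So (6) gives $\overline y_i\le C/\varepsilon+\overline y_a$ for each edge $\{i,a\}$, where $\overline y_d=0$. Sum along a path to $d$, and use (7) with $z=0$. For some $C_1\ge1$ and every $K>C_1$, we obtain

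$$\frac1{C_1\varepsilon}\le\underline y_i\le\overline y_i\le\frac{C_1}\varepsilon<R.\tag{11}$$

In particular, greedy drops eventually cease, and $\overline m\le C_1/\varepsilon$ in every row.

*(a)* Suppose that $\mathbf P(\mathcal C_\pi)>0$. Then $\pi$ never drops, and its handoffs form an acyclic graph on $W_\pi$. The laws (3) give no mass to retransmissions. Induction along this graph shows that every handoff entry chosen by $\pi$ has $Q^\pi\le d-1$.

Let $\pi$ hand packets from $i\in W_\pi$ to $a$. By (4), the reverse entry satisfies $Q^\pi(a,\{a,i\},i)\le d$. For small $\varepsilon$, (11) makes it the unique minimizer of its row. So $\pi$ also hands packets from $a$ to $i$, contrary to the hypothesis.

*(b)* Let $\pi$ prescribe retransmission on empty rows and handoff or delivery on single rows. Multiple rows are left greedy. We work under $\mathbf P^\pi$.

For a directed edge $e=(i,a)$ with $i\in T$, let $x_e=\overline Q(i,\{i,a\},a)$, with $x_e=0$ if $a=d$. Put $X=\max_ex_e$. We claim that $X$ is bounded by a constant.

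The walk made by single outcomes, restarted at $o$ after each delivery, is irreducible on $T$. Its nonzero jump probabilities are bounded below. After using $e$, it therefore uses $e$ again within $O(1)$ jumps on average. Each nonempty outcome is multiple with probability $O(\varepsilon)$. So the next update of $e$ reads a single outcome, except with conditional probability $O(\varepsilon)+o(1)$.

Write $e\Rightarrow e'$ in either of the following cases.

1) $e=(i,a)$ and $e'=(a,i)$, with $i,a\in T$.
2) $e=(i,a)$ and $e'=(a,b)$ are consecutive edges of a simple path from $o$ to $d$.

In both cases, the next update of $e$ reads the outcome of $e'$ with conditional probability at least $\theta-o(1)$, for a constant $\theta>0$. In case 1, it suffices that the next two moves are $a\to i\to a$. In case 2, it suffices that the packet follows the path to $d$, and that the next packet follows it from $o$ to $a$.

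Fact 2, (5), and (11) now give
$$x_e\le1+\theta x_{e'}+(1-\theta)X+O(\varepsilon)\cdot C_1/\varepsilon.$$
That is, $X-x_e\ge\theta(X-x_{e'})-C_2$ for a constant $C_2$.

Every edge lies on a simple path from $o$ to $d$ in one of its two directions. So from any $e$, at most $d$ steps of $\Rightarrow$ lead to an edge into $d$. Starting from an edge with $x_e=X$, we get $0\ge\theta^dX-dC_2$. This proves the claim.

For small $\varepsilon$ we have $X<1/(C_1\varepsilon)$. By (11), the prescribed actions are then eventually greedy. So $\mathbf P^\pi(\mathcal C_\pi)=1$, and Lemma 2 gives $\mathbf P(\mathcal C_\pi)>0$.

For the cost, track the value of $H$ at the holder of the packet, with value $0$ at termination. Under $\mathbf P^\pi$, its change in one slot is bounded and has conditional mean $-\varepsilon+O(\varepsilon^2)+o(1)$. Its total change over each packet is $-H_o$.

If the first $M$ packets take $N$ slots, the martingale strong law gives $MH_o/N=\varepsilon+O(\varepsilon^2)+o(1)$. So all limit points of $N/M$ equal $H_o/\varepsilon+O(1)$. Enlarge $K$ if necessary, and transfer this to $\mathbf P$ by Lemma 2.

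*(c)* We use a flow argument of the kind in [15]. Routing along a fixed path costs $O(1/\varepsilon)$, so for large $K$ an optimal policy never drops. Choose one that retransmits on ties. It moves only to smaller values of $V$, so it leaves each node at most once.

Let $t_i$ be its expected number of transmissions at $i$, and let $\psi_{ij}$ be its expected number of moves from $i$ to $j$. Then $\psi$ is a unit flow from $o$ to $d$, with $\psi_{ij}\le\varepsilon w_{ij}t_i$ and $\sum_j\psi_{ij}\le1$.

By Thomson's principle, the effective resistance $r$ between $o$ and $d$ is the least energy of a unit flow. Hence
$$r\le\sum_{i,j}\psi_{ij}^2/w_{ij}\le\varepsilon\sum_it_i=\varepsilon V_o.$$

Let $\Gamma$ be the inverse of the weighted Laplacian restricted to $T$. It is symmetric, and the maximum principle gives $\Gamma(o,j)\le\Gamma(o,o)=r$. Thus $H_o=\sum_j\Gamma(o,j)\le dr\le d\varepsilon V_o$. ∎

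### D. Proof of Theorem 3

Let $F_k$ be the entry by which node $k$ hands the packet forward to $k-1$, with $F_1\equiv0$. Let $B_k$ be the entry by which it hands the packet back to $k+1$. Put
$$\phi_k=\sum_{j=1}^{k-1}(2s_j-1).$$
The hypotheses give $\phi_k+1/p<R$ for all $k\le L$.

Let $z_k$ be the least value of $\underline m$ over the rows of nodes $k,\dots,L$. Apart from $F_k$ and the drop entries, every entry of these nodes points to one of them, and so has lower limit at least $1+z_k$. Hence

$$z_k\ge\min\{\underline F_k,R\}.\tag{12}$$

We prove by induction on $k$ that, a.s., $F_k\to\phi_k$ and the nodes below $k$ eventually follow the stated policy in their greedy steps. The case $k=1$ is trivial. Assume the statement for $k$.

By (12), $z_k\ge\phi_k$, so $\underline y_k\ge1+\phi_k$. By (6), $\overline y_k\le\phi_k+1/p<R$. Thus the greedy rule of node $k$ eventually forwards whenever it can, and never drops. If $k=L$, the scheme has settled as claimed. Let $k<L$.

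When the packet is at $k$, the last outcome of $k+1$ was its forward outcome. Together with (12), this gives

$$1+\min\{\underline F_{k+1},R\}\le\underline B_k\le\overline B_k\le1+\overline F_{k+1}.\tag{13}$$

We also have $\underline B_k\ge1+z_k>\phi_k$.

After an update of $F_{k+1}$, the packet is at $k$. The next update reads the forward outcome of $k$ if this packet is delivered without returning to $k+1$. It reads the backward outcome if the packet returns. The remaining case is a drop, whose conditional probability tends to zero.

By the observation at the start of the Appendix, we may compute these probabilities as if nodes $1,\dots,k$ obeyed the rules established so far, with an error tending to zero. If node $k$ handed back on every backward outcome, the gambler's ruin formula would give delivery probability $\theta=1/s_k$. Declining some backward handoffs can only increase this probability. By Fact 2, (5), and (13),
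$$\overline F_{k+1}\le1+\theta\phi_k+(1-\theta)(1+\overline F_{k+1}).$$
So $\overline F_{k+1}\le\phi_k+2s_k-1=\phi_{k+1}$, and $\overline B_k\le\phi_k+2s_k$.

On the other hand, (7) and $\underline y_k<R$ give
$$\underline y_k\ge\phi_k+\frac1{(1+\gamma)p}>\phi_k+2s_k.$$
So the greedy rule of node $k$ eventually hands back on every backward outcome. The delivery probability then tends to $\theta$. By (5) and (13),
$$\underline F_{k+1}\ge1+\theta\phi_k+(1-\theta)(1+\underline F_{k+1}).$$
Hence $F_{k+1}\to\phi_{k+1}$, which completes the induction.

Under the limit policy, let $t_k$ be the mean time to go from $k$ to $k-1$. Then $t_L=1/p$ and $t_k=1/p+\gamma t_{k+1}$, so $t_k=s_{L-k}/p$. Theorem 1(a) gives the average cost. Finally, $V_k=k/p$ solves the optimality equation when $R\ge L/p$. ∎

### E. Proof of Theorem 4

Let $\pi$ send every packet to relay 1 and retransmit there until delivery. We work under $\mathbf P^\pi$. Almost surely, there are $o(N)$ explorations in the first $N$ slots.

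By (6) and (7), the retransmission entry of relay 1 tends to $1/p$. So $E^1=0$ after a success, and $E^1=1/p+o(1)$ after a failure.

Let $A_n$ indicate an arrival in slot $n$, and let $A'_n$ indicate a handoff to relay 1. The case $A_n=1$, $A_n'=0$ requires an exploration. Handoffs never outnumber arrivals, so
$$\sum_{n\le N}|A_n-A_n'|=o(N).$$

Relay 1 thus has input rate $\lambda<p$, and Lindley's recursion shows that its backlog is $o(N)$. It therefore has $\lambda N+o(N)$ successes. By the strong law, it has $\rho(1-p)N+o(N)$ failures.

Let $\Phi_n$ indicate a failure of relay 1 in slot $n-1$. A handoff in slot $n$ reads a failure exactly when $\Phi_n=1$, apart from at most two handoffs after each exploratory drop.

Since $A_n$ is independent of the past, $\sum_{n\le N}(A_n-\lambda)\Phi_n=o(N)$. This is the argument by which arrivals see time averages [16]. So a limiting fraction $\rho(1-p)$ of the handoffs read a failure. The targets of the source's entry for relay 1 therefore have Cesàro limit
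$$1+\rho(1-p)/p=x_\rho.$$

Up to a vanishing initial term, this entry is a weighted mean of its targets. The weights have divergent sum, and the ratio of consecutive weights is $\alpha_{k+1}/(\alpha_k(1-\alpha_{k+1}))$, which is eventually at most $1$. By Abel summation, such means preserve Cesàro limits. So the entry tends to $x_\rho$.

The entry for relay 2 tends to $c_2>x_\rho$. By (5), the retransmission entry of the source tends to $1+x_\rho$. Hence $\mathbf P^\pi(\mathcal C_\pi)=1$, and Lemma 2 completes the proof. ∎
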